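# Sparse Approximate Solutions of Row-Sparse Linear Systems: Fixed-Parameter Approximation without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek vectors with few nonzeros that fit a rational, possibly inconsistent system $Ax=b$ with at most $r$ nonzeros per row. Nothing else is assumed about $A$. For least squares, with or without nonnegativity constraints, we deterministically compute in $O^*((rk)^{O(k)})$ time a vector with at most $2k$ nonzeros that fits at least as well as every feasible vector with $k$ nonzeros. The task remains fixed-parameter tractable (FPT) in $r,k$ when $2k$ is replaced with $(1+\delta)k$ for any fixed $\delta>0$. For every computable bound $k+o(k)$ it is W[1]-hard, already for $r=2$. With only $k$ nonzeros, we approximate the residual and the explained sum of squares simultaneously within $1\pm\varepsilon$, in FPT time in $r,k,1/\varepsilon$.

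We also treat sums of nonnegative unimodal losses with efficiently computable level sets, such as the number of violated inequalities. Here a randomized algorithm comes within a factor $1+\varepsilon$ of any given positive loss value attainable with $k$ nonzeros, using $k$ nonzeros and $O^*((e^2r/\varepsilon)^k)$ time. If the permitted supports are given by an oracle, this base is optimal up to a logarithmic factor.

**Keywords:** sparse vector, least squares, subset selection, parameterized approximation, leverage score, random sampling

## 1 Introduction

Let $A$ be a rational $m\times n$ matrix and $b$ a rational vector of length $m$. We call a vector *$k$-sparse* if at most $k$ of its entries are nonzero. Throughout, the rows of $A$ are $r$-sparse, with $r\ge 2$. We want a $k$-sparse $x$ such that $Ax$ is as close to $b$ as possible.

Damaschke [7] proved that the $k$-sparse nonnegative solutions of such a system, with nonnegative $A$, can be described in FPT time in $r,k$. His motivation was to infer the few proteins in a mixture from measured amounts of peptides, where each peptide occurs in few proteins. He pointed out that exact equations are an idealization. For noisy data he proposed numerical tolerances and systems of inequalities, and he solved the latter with the number of minimal solutions as a further parameter.

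Real measurements usually admit no exact sparse solution, and outliers violate any reasonable tolerance. One then has to minimize a loss. For the squared error this is the classical problem of best subset selection. We ask whether sparse rows still make the problem tractable. Exact minimization is W[1]-hard even for $r=2$. We show that a small concession, either in the number of nonzeros or in the loss, is enough. The columns of $A$ may be dense, linearly dependent, or arbitrarily close to parallel.

**Formal notation and results.** Columns are identified with their indices, and $1\le k\le n$. For a column set $B$, let $R(B)$ be the set of rows having a nonzero in some column of $B$. We write $R(v)$ for a single column $v$. Norms are Euclidean. The $O^*$ notation omits factors polynomial in the input length and, where $\varepsilon$ occurs, in $1/\varepsilon$. The letter $c$ in time bounds denotes an absolute constant. We use the fact that convex quadratic programs are solvable exactly in polynomial time [17].

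In the least-squares problem, any prescribed set of variables may be required to be nonnegative. Vectors that obey these sign constraints are *admissible*. Let $F(x)=\|Ax-b\|^2$. Let $f(T)$ be the minimum of $F$ over admissible vectors with support in $T$, and let $\mathrm{OPT}=\min_{|T|\le k}f(T)$.

Sections 2 and 3 give a deterministic branching algorithm with two guarantees.

- **No loss in the fit (Theorem 7).** For $1\le d\le k$ we find an admissible $(k+d)$-sparse $x$ with $F(x)\le\mathrm{OPT}$, in $O^*(n^{\lfloor k/(d+1)\rfloor}(crk^6)^k)$ time. Thus $(1+\delta)k$ nonzeros suffice in FPT time, for every fixed $\delta>0$.
- **No extra nonzeros (Theorem 8).** We find an admissible $k$-sparse $x$ with $F(x)\le\mathrm{OPT}+\varepsilon\min\{\mathrm{OPT},\|b\|^2-\mathrm{OPT}\}$, in $O^*((crk^4/\varepsilon^2)^k)$ time.

Section 4 treats nonnegative unimodal losses with efficiently computable level sets. A different, randomized method gives a $k$-sparse vector within a factor $1+\varepsilon$ of any given attainable positive loss value, in $O^*((e^2r/\varepsilon)^k)$ time (Theorem 11).

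Section 5 shows that $o(k)$ extra nonzeros do not suffice in Theorem 7, for any computable such bound, unless FPT = W[1]. It also shows that the base in Theorem 11 is nearly optimal when the permitted supports are given by an oracle.

**Related literature.** For general matrices, sparse approximation is NP-hard [22]. Under standard assumptions it stays hard when both sparsity and error are relaxed [12]. The approximation algorithms in [4, 15, 23] have running times in which the exponent of $n$ grows with $k$.

Polynomial-time guarantees depend on conditioning. Axiotis and Sviridenko [2] reach $\mathrm{OPT}$ up to an additive error with $O(\kappa k)$ nonzeros, where $\kappa$ is the restricted condition number. Lin, Mirrokni and Woodruff [20] showed, under a randomized form of the Small-Set Expansion Hypothesis, that no fixed smaller power of $\kappa$ is possible in polynomial time, *even for $r=2$*. Theorem 7 shows that for row-sparse matrices both $\kappa$ and the additive error disappear in FPT time. Other tractable cases need a global structure, such as a banded or tree-like covariance matrix [8] or a nearly block-diagonal matrix [9]. Sparse rows imply none of these. We know of no earlier FPT approximation for row-sparse regression without conditioning or further structural assumptions.

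The closest combinatorial results concern coverage. Marx [21] gave an FPT approximation scheme for partial vertex cover. Skowron and Faliszewski [25] gave schemes for both the covered and the uncovered elements when frequencies are bounded. See [16] for biclique-free set systems and for trading extra sets against the error. From this line of work we take the alternative between branching on few candidates and exchanging many nearly independent ones. The new obstacle is cancellation: a set of columns can be valuable although each of them alone is useless. We overcome it by a decomposition based on leverage scores, a standard tool in regression [11].

Section 4 combines constraint sampling from low-dimensional optimization [1, 5, 6, 13] with a random deletion of variables in the manner of random separation [3].

## 2 Blocks of Columns

In this section we split any small column set into pieces that are easy to enumerate and span almost orthogonal spaces. Fix a rational $\theta$ with $0<\theta\le 1/2$, and put
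$$\gamma=(\theta/4k)^2 .$$

Let $P_B$ be the orthogonal projection onto the span of a column set $B$. The *leverage score* of row $i$ is $\lambda_i(B)=(P_B)_{ii}$. We need two standard facts:
$$\sum_i\lambda_i(B)\le|B|,\qquad y_i^2\le\lambda_i(B)\,\|y\|^2\quad\text{for all } y\in\operatorname{span}(B). \tag{1}$$
The first holds because the trace of $P_B$ is its rank. For the second, let $u$ be the $i$th unit vector and apply the Cauchy–Schwarz inequality to $y_i=\langle P_Bu,y\rangle$, noting that $\|P_Bu\|^2=\lambda_i(B)$.

**Definition 1** *A column $v\notin B$ is* heavy *for $B$ if $\sum_{i\in R(v)}\lambda_i(B)>\gamma$. Let $H(B)$ be the set of these columns.*

*A* block *is a nonempty column set with an ordering in which every column but the first is heavy for the set of its predecessors.*

*A sequence $B_0,\dots,B_p$ of pairwise disjoint column sets is* separated *if $B_t\cap H(B_s)=\emptyset$ whenever $s<t$.*

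Separation is required in one direction only. This is essential, since one dense column can be heavy for all other columns. Note that subsequences of separated sequences are separated.

**Lemma 2** *We have $|H(B)|\le r|B|/\gamma$ for every $B$. For $l\le k$ there are at most $n(rk/\gamma)^{l-1}$ blocks of size $l$, and they can be listed in $O^*((rk/\gamma)^{l-1})$ time. Every column set is the union of a separated sequence of blocks.*

**Proof.** Every row lies in at most $r$ sets $R(v)$. By (1),
$$\sum_v\sum_{i\in R(v)}\lambda_i(B)\le r|B|,$$
which bounds $|H(B)|$. A block is generated by choosing its first column in $n$ ways and each further column in at most $rk/\gamma$ ways. Leverage scores are rational and computable by Gaussian elimination.

Given a nonempty set $S$, take an inclusion-maximal block $B_1\subseteq S$. By maximality, no column of $S\setminus B_1$ is heavy for $B_1$. Continue with $S\setminus B_1$. $\diamond$

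**Lemma 3** *Let $B_0,\dots,B_p$ be separated, with at most $2k$ columns in total. For any $y_s\in\operatorname{span}(B_s)$,*
$$(1-\theta)\sum_s\|y_s\|^2\le\Big\|\sum_s y_s\Big\|^2\le(1+\theta)\sum_s\|y_s\|^2 .$$

**Proof.** Empty sets can be omitted, so at most $2k$ sets remain. Let $s<t$. No column of $B_t$ is heavy for $B_s$, so (1) gives
$$\sum_{i\in R(B_t)}(y_s)_i^2\le\gamma|B_t|\,\|y_s\|^2 .$$
Since $y_t$ vanishes outside $R(B_t)$, it follows that $|\langle y_s,y_t\rangle|\le\sqrt{\gamma|B_t|}\,\|y_s\|\|y_t\|$. Two applications of the Cauchy–Schwarz inequality now yield
$$2\sum_{s<t}|\langle y_s,y_t\rangle|\le2\sqrt\gamma\,\Big(\sum_s\|y_s\|\Big)\Big(\sum_t\sqrt{|B_t|}\,\|y_t\|\Big)\le4k\sqrt\gamma\,\sum_s\|y_s\|^2 .$$
Finally, $4k\sqrt\gamma=\theta$. $\diamond$

Now consider a column set $C$ that has already been chosen. Let $x^C$ be an admissible vector attaining $f(C)$, and let $b'=b-Ax^C$ be its residual. Let $K(B)$ be the cone of all $Ax$ with $x$ admissible and supported in $B$. The *gain* of $B$ with respect to $C$ is
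$$g(B)=\max_{y\in K(B)}\big(2\langle b',y\rangle-\|y\|^2\big)\ \ge\ 0 .$$
It is computable in polynomial time. Since $K(B)$ is a cone, rescaling $y$ shows that
$$\max_{y\in K(B)}\big(2\langle b',y\rangle-\alpha\|y\|^2\big)=g(B)/\alpha\qquad\text{for all }\alpha>0 . \tag{2}$$

The next lemma says that gains are almost additive along separated sequences.

**Lemma 4** *Let $C,B_1,\dots,B_p$ be separated, with union $T$ and $|T|\le2k$. Then*
$$\frac1{1+\theta}\sum_{s=1}^p g(B_s)\le f(C)-f(T)\le\frac1{1-\theta}\sum_{s=1}^p g(B_s).$$

**Proof.** Sums of admissible vectors are admissible. Hence for any $y_s\in K(B_s)$, Lemma 3 gives
$$f(C)-f(T)\ge\|b'\|^2-\Big\|b'-\sum_{s\ge1}y_s\Big\|^2\ge\sum_{s\ge1}\big(2\langle b',y_s\rangle-(1+\theta)\|y_s\|^2\big).$$
Maximizing every term by (2) proves the first inequality.

For the second, let $z$ attain $f(T)$. Let $z'$ agree with $z$ on $C$ and be zero elsewhere. Then $A(z-x^C)=y_0+y_1+\dots+y_p$, where $y_0=A(z'-x^C)$ and $y_s\in K(B_s)$ for $s\ge1$.

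The segment from $x^C$ to $z'$ consists of admissible vectors supported in $C$, and $x^C$ minimizes $F$ on it. Thus $\langle b',y_0\rangle\le0$. By Lemma 3,
$$f(C)-f(T)=2\sum_{s\ge0}\langle b',y_s\rangle-\Big\|\sum_{s\ge0}y_s\Big\|^2\le\sum_{s\ge1}\big(2\langle b',y_s\rangle-(1-\theta)\|y_s\|^2\big).$$
Now apply (2) again. $\diamond$

## 3 A Branching Algorithm for Least Squares

The algorithm keeps a set $C$ that is guessed to be part of an optimal support. It greedily collects a supply of separated blocks with large gains. If the rest of the optimal support meets these blocks or their heavy columns, we can branch. Otherwise the supply contains a replacement for each of its blocks, and a spare one. The error of the replacement is small compared to the gain that is *still missing*, and so the spare block can pay for it.

Besides $\theta$, fix an integer $d$ with $1\le d\le k$. The nodes of the search tree are column sets $C$ with $|C|\le k$, and the root is $\emptyset$. At node $C$ put $j=k-|C|$ and do the following, with gains taken with respect to $C$.

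1. Compute the residual $b'$. Let $E$ be the set of columns $v$ with $\sum_{i\in R(v)}(b'_i)^2>\gamma\|b'\|^2$. Set $X:=C\cup H(C)\cup E$.
2. For each $l=1,\dots,\min\{d,j\}$, perform $\lfloor j/l\rfloor+1$ rounds. In each round consider the blocks of size $l$ that are disjoint from the current $X$. If there are any, *select* one of maximum gain, say $D$, and add $D\cup H(D)$ to $X$.
3. In all possible ways, take for each $l$ an initial segment, possibly empty, of the selected blocks of size $l$, such that these blocks and $C$ have at most $k+d$ columns together. Report each such union as a *candidate*.
4. If $j\ge1$, create a child $C\cup\{v\}$ for every $v\in X\setminus C$. Also create a child $C\cup B$ for every block $B$ disjoint from $C$ with $d<|B|\le j$.

By construction, $C$ followed by the selected blocks, in the order of selection, is a separated sequence.

**Lemma 5** *All candidates $T$, their values $f(T)$, and vectors attaining these values can be computed in $O^*(n^{\lfloor k/(d+1)\rfloor}(crk^4/\theta^2)^k)$ time.*

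**Proof.** The selected blocks at a node contain at most $\sum_{l\le j}(j+l)\le2k^2$ columns. Counting as in Lemma 2 gives $|E|\le r/\gamma$. Therefore, at the end of step 2,
$$|X\setminus C|\le rk/\gamma+r/\gamma+2k^2(1+r/\gamma)\le\beta,\qquad\text{where }\ \beta:=6rk^2/\gamma=96rk^4/\theta^2 .$$

An edge of the tree either adds one column, in at most $\beta$ ways, or adds $l>d$ columns, in at most $n\beta^{l}$ ways. A path has at most $\lfloor k/(d+1)\rfloor$ edges of the second kind. The sizes of the steps leading to a node of size $i$ form one of at most $2^i$ compositions of $i$. So there are at most $n^{\lfloor k/(d+1)\rfloor}(2\beta)^i$ nodes of size $i$.

At such a node, all blocks of size at most $k-i$ are listed in $O^*(\beta^{k-i})$ time. A candidate is determined by a partition of an integer not exceeding $2k$, so the node has at most $4^k$ candidates. Each of them requires one convex quadratic program. The total time is $O^*(n^{\lfloor k/(d+1)\rfloor}(8\beta)^k)$. $\diamond$

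**Lemma 6** *(a) Some candidate $T$ with $|T|\le k$ satisfies*
$$f(T)\le\mathrm{OPT}+2\theta\min\{\mathrm{OPT},\ \|b\|^2-\mathrm{OPT}\}.$$
*(b) If $\theta\le1/(2k+1)$, then some candidate $T$ satisfies $f(T)\le\mathrm{OPT}$.*

**Proof.** Fix $S$ with $|S|\le k$ and $f(S)=\mathrm{OPT}$. Let $C$ be a largest node contained in $S$. Every node is a candidate, so we may assume $C\ne S$.

No child of $C$ is contained in $S$. Hence $S\setminus C$ is disjoint from the final set $X$ at this node, and it contains no block of more than $d$ columns. By Lemma 2, write $S\setminus C$ as the union of a separated sequence of blocks $B_1,\dots,B_p$, where $1\le p\le k$. These blocks avoid $H(C)$, so $C,B_1,\dots,B_p$ is separated too. Put
$$\Delta=f(C)-\mathrm{OPT}\ge0,\qquad \Gamma=\sum_s g(B_s).$$
Lemma 4 gives
$$\Gamma\ge(1-\theta)\Delta . \tag{3}$$

Consider any $B_s$ and let $l=|B_s|\le\min\{d,j\}$. As $X$ only grows, $B_s$ was eligible in every round for size $l$. Consequently, $\lfloor j/l\rfloor+1$ blocks of size $l$ were selected, and each has gain at least $g(B_s)$. On the other hand, at most $\lfloor j/l\rfloor$ of the blocks $B_1,\dots,B_p$ have size $l$.

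(a) For each $l$, take as many selected blocks of size $l$ as there are among $B_1,\dots,B_p$. Together with $C$ they form a candidate $T_1$ of size $|S|$. Their gains sum to at least $\Gamma$. By Lemma 4 and (3),
$$f(C)-f(T_1)\ge\frac{1-\theta}{1+\theta}\,\Delta\ge(1-2\theta)\Delta ,$$
that is, $f(T_1)\le\mathrm{OPT}+2\theta\Delta$.

It remains to bound $\Delta$. Since $f(C)\le\|b\|^2$, we have $\Delta\le\|b\|^2-\mathrm{OPT}$. Next, $2b'_iy_i-y_i^2\le(b'_i)^2$ in every row, and $B_s$ avoids $E$. Thus
$$g(B_s)\le\sum_{i\in R(B_s)}(b'_i)^2\le\gamma|B_s|\,f(C).$$
With (3) this gives $\Delta\le2k\gamma f(C)\le f(C)/2$. Hence $\Delta\le f(C)-\Delta=\mathrm{OPT}$.

(b) Let $B_s$ have the largest gain among $B_1,\dots,B_p$, so that $g(B_s)\ge\Gamma/k$. Add to $T_1$ the next selected block of size $|B_s|$. Such a block exists by the count above. The result is a candidate $T_2$ with $|T_2|\le k+d\le2k$, whose blocks have total gain at least $(1+1/k)\Gamma$. By Lemma 4 and (3),
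$$f(C)-f(T_2)\ge\frac{k+1}{k}\cdot\frac{1-\theta}{1+\theta}\,\Delta\ge\Delta .$$
The last step uses $\theta\le1/(2k+1)$. Hence $f(T_2)\le\mathrm{OPT}$. $\diamond$

The main results on least squares follow.

**Theorem 7** *Let $A,b$ be rational, let the rows of $A$ be $r$-sparse, and let $1\le d\le k$. An admissible $(k+d)$-sparse vector $x$ with $\|Ax-b\|^2\le\mathrm{OPT}$ can be computed deterministically in $O^*(n^{\lfloor k/(d+1)\rfloor}(crk^6)^k)$ time.*

*In particular, $2k$ nonzeros are achieved in $O^*((crk^6)^k)$ time. For $0<\delta\le1$, at most $(1+\delta)k$ nonzeros are achieved in $O^*(n^{1/\delta}(crk^6)^k)$ time.*

**Proof.** Take $\theta=1/(2k+1)$, return the best candidate, and apply Lemmas 5 and 6(b). For the last statement take $d=\lfloor\delta k\rfloor$, so that $k/(d+1)<1/\delta$. If this gives $d=0$, then $k<1/\delta$, and we try all supports of size $k$. $\diamond$

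**Theorem 8** *Let $A,b$ be rational, let the rows of $A$ be $r$-sparse, and let $0<\varepsilon\le1$ be rational. An admissible $k$-sparse vector $x$ with*
$$\|Ax-b\|^2\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{and}\qquad\|b\|^2-\|Ax-b\|^2\ge(1-\varepsilon)(\|b\|^2-\mathrm{OPT})$$
*can be computed deterministically in $O^*((crk^4/\varepsilon^2)^k)$ time.*

**Proof.** Take $\theta=\varepsilon/2$ and $d=k$. Return the best candidate of size at most $k$, and apply Lemmas 5 and 6(a). $\diamond$

The absence of any error in Theorem 7 matters for inference. Suppose that $b=Ax^*+w$, where $x^*$ is admissible and $k$-sparse, and let $x$ be the output for $d=k$. For $y=A(x-x^*)$ we have $\|w-y\|^2\le\|w\|^2$, hence $\|y\|^2\le2\langle w,y\rangle$. Therefore
$$\|A(x-x^*)\|\le2\max_{|T|\le3k}\|P_Tw\| .$$
This is the usual inequality behind the statistical guarantee of exhaustive search [24]. For independent Gaussian noise of variance $\sigma^2$, the square of the right-hand side is $O(\sigma^2k\log n)$ with high probability. We obtain this bound in FPT time for every row-sparse matrix. A factor $1+\varepsilon$ on the residual alone would leave an additional term of order $\varepsilon m\sigma^2$.

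## 4 General Losses via Random Sampling

Least squares is a poor model for outliers, and it does not cover inequalities. We now allow each row its own loss, and minimize
$$L(x)=\sum_{i=1}^m\ell_i\big((Ax)_i\big).$$

**Definition 9** *The losses $\ell_i:\mathbb R\to[0,\infty]$ are* effectively unimodal *if the following holds. Given $i$ and rationals $0<\alpha<\alpha'$, we can compute in polynomial time a closed interval $J$, possibly empty, with rational or infinite endpoints, such that*
$$\{u:\ell_i(u)\le\alpha\}\subseteq J\subseteq\{u:\ell_i(u)\le\alpha'\}.$$

Convexity is not required. Examples are $|u-b_i|^p$ for fixed rational $p>0$, and the hinge, logistic, Huber and Tukey losses. Another example is the loss that is 0 on a closed rational interval and 1 elsewhere. It counts violated equations or inequalities. With $\infty$ in place of 1 we obtain side constraints, including sign constraints.

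We first study finite systems of *constraints* of the form $(Ax)_i\in J$, with $J$ a closed interval. Some are *hard* and the others are *soft*. For a number $t>0$, a *trial* consists of three steps.

1. Keep every soft constraint independently with probability $p=(k+1)/(k+1+t)$.
2. Keep every variable independently with probability $1/r$, and fix the others to zero.
3. Compute the shortest vector $x$ that satisfies the hard constraints and the kept soft constraints, if there is one.

The trial does not enforce sparsity. Nevertheless its result is sparse with a probability that does not depend on $n$ or $m$.

**Lemma 10** *Let $z$ be $k$-sparse, satisfy all hard constraints, and violate at most $t$ soft constraints. Let $0<\eta\le1$. With probability at least*
$$\frac1{e(k+1)}\Big(\frac{\eta}{e^2r}\Big)^k,$$
*a trial returns a vector whose support is contained in that of $z$ and which violates at most $(1+\eta)t$ soft constraints.*

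**Proof.** Let $S$ be the support of $z$, and let $\mathbb R^S$ be the space of vectors supported in $S$. Let $G$ be the set of soft constraints satisfied by $z$. For $Q\subseteq G$, let $y(Q)$ be the shortest vector in $\mathbb R^S$ that satisfies $Q$ and all hard constraints. It exists and is unique, because the feasible set is closed, convex and contains $z$.

*Bases.* The constraints defining $y(Q)$ have no common point in the open ball $\{y\in\mathbb R^S:\|y\|<\|y(Q)\|\}$. By Helly's theorem in $\mathbb R^S$, at most $k+1$ of these convex sets already have empty intersection. The ball is one of them, since $z$ satisfies all the constraints.

Hence $y(Q)$ is the unique shortest vector in $\mathbb R^S$ satisfying some set of at most $k$ of its defining constraints. We may discard constraints without a variable in $S$, since they hold on all of $\mathbb R^S$. Fix such a set for every $Q$ and call it the *basis* of $Q$. It involves at most $(r-1)k$ variables outside $S$.

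*Few violations.* This step is the sampling lemma of [5, 13]. Put $q=(k+1)/(k+1+\eta t)\ge p$, and let $Q$ contain each member of $G$ independently with probability $q$. For $a\in G$, let $U_a$ be the event that $y(Q\setminus\{a\})$ violates $a$. It is independent of the event $a\in Q$.

If $a\in Q$ is not in the basis, then $y(Q\setminus\{a\})=y(Q)$, and so $U_a$ fails. Therefore $q\sum_a\Pr[U_a]\le k$. The number $V$ of constraints in $G$ violated by $y(Q)$ thus satisfies
$$\mathbb E\,V=(1-q)\sum_a\Pr[U_a]\le\frac{k(1-q)}q=\frac{k}{k+1}\,\eta t .$$
By Markov's inequality, $V\le\eta t$ with probability at least $1/(k+1)$.

*Recovering $y(Q)$.* Generate step 1 of the trial by first drawing $Q$ and then keeping each of its members with probability $p/q$. Soft constraints outside $G$ are kept with probability $p$. Given $Q$, the following three events are independent.

- No soft constraint outside $G$ is kept. The probability is at least $(1-p)^t\ge e^{-(k+1)}$.
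- All soft constraints of the basis are kept. The probability is at least $(p/q)^k\ge\eta^k$.
- All variables in $S$ are kept, and all other variables occurring in the basis are fixed to zero. The probability is at least $r^{-k}(1-1/r)^{(r-1)k}\ge(er)^{-k}$.

Suppose that all three occur. Then $y(Q)$ is feasible in step 3. If $x'$ is any feasible vector there, its projection onto $\mathbb R^S$ satisfies the basis, so $\|x'\|\ge\|y(Q)\|$. By uniqueness, the trial returns $y(Q)$. This vector violates at most $t+V$ soft constraints. Multiplying the probabilities completes the proof. $\diamond$

Since the support can only shrink, we may also impose arbitrary hereditary conditions on it, such as a budget. Let $\mathcal F$ be a family of column sets of size at most $k$ that is closed under taking subsets and is given by a membership oracle. The plain sparse problem is the case where $\mathcal F$ contains all sets of size at most $k$.

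**Theorem 11** *Let $A$ be rational with $r$-sparse rows, and let the losses be effectively unimodal. Let rationals $\tau>0$ and $0<\varepsilon\le1$ be given. Suppose that some $z$ with support in $\mathcal F$ has $L(z)\le\tau$.*

*Then a randomized algorithm finds, with probability at least $1/2$, a vector $x$ with support in $\mathcal F$ and $L(x)\le(1+\varepsilon)\tau$. It uses $O^*((e^2r/\varepsilon)^k)$ time and oracle queries. Whether or not $z$ exists, it never returns a vector that violates these two conditions.*

**Proof.** Put $t=\lceil2m(k+1)/\varepsilon\rceil$, $h=\tau/t$ and $\eta=\varepsilon k/(k+1)$. For every row $i$ and every $j=1,\dots,t$, compute a closed interval $J_{ij}$ with
$$\{\ell_i\le jh\}\subseteq J_{ij}\subseteq\{\ell_i\le(j+1)h\}.$$
The soft constraints are all conditions $(Ax)_i\in J_{ij}$. Those with $j=t$ are also imposed as hard constraints. Let $\nu_i(x)$ be the number of soft constraints of row $i$ that $x$ violates.

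The vector $z$ satisfies the hard constraints, because each of its losses is at most $\tau=th$. It can violate the constraint with indices $i,j$ only if $jh<\ell_i((Az)_i)$. Hence $\sum_i\nu_i(z)\le L(z)/h\le t$.

Conversely, let $x$ satisfy the hard constraints. In row $i$ it then satisfies a constraint with $j\le\nu_i(x)+1$, so its loss there is at most $(\nu_i(x)+2)h$. Accept the result $x$ of a trial if its support is in $\mathcal F$ and $\sum_i\nu_i(x)\le(1+\eta)t$. Every accepted vector satisfies
$$L(x)\le(1+\eta)\tau+2mh\le\Big(1+\eta+\frac\varepsilon{k+1}\Big)\tau=(1+\varepsilon)\tau .$$

By Lemma 10 and $(k/(k+1))^k\ge1/e$, a trial is accepted with probability at least $(\varepsilon/(e^2r))^k/(e^2(k+1))$. Each trial is one convex quadratic program, of size polynomial in the input length and $1/\varepsilon$. Repeating it $O(k(e^2r/\varepsilon)^k)$ times proves the theorem. $\diamond$

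The target $\tau$ can be found by search. Let $L^*$ be the infimum of $L$ over the permitted vectors, and suppose we are given rationals $0<\tau_0<\tau_1$ with $L^*<\tau_1$. Run the algorithm with accuracy $\varepsilon k/(k+1)$ on a geometric sequence of targets covering $[\tau_0,\tau_1]$, with ratio $1+\varepsilon/(2k+2)$. With probability at least $1/2$, the smallest successful target yields $L(x)\le(1+\varepsilon)\max\{L^*,\tau_0\}$, within the same $O^*$ bound.

For the number of violated inequalities, $\tau_0=1/3$ gives a true $(1+\varepsilon)$-approximation. This extends the scheme of [25] for uncovered elements, whose rows have the form $\sum_jx_j\ge1$, to arbitrary sparse inequalities.

## 5 Lower Bounds

We do not use the Exponential Time Hypothesis, since refutations of it have been announced (see [18]). Our first result shows that the overhead in Theorem 7 must be linear in $k$. For $d=0$ its proof is essentially the known hardness argument for partial vertex cover [14].

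**Theorem 12** *Let $d(k)\ge0$ be a computable integer function with $d(k)/k\to0$. For $r=2$, finding a $(k+d(k))$-sparse $x$ with $F(x)\le\mathrm{OPT}$ is W[1]-hard in the parameter $k$. This holds both without sign constraints and with all variables nonnegative.*

**Proof.** We reduce from the W[1]-hard problem [10] of deciding whether a graph on $N$ vertices has an independent set of size $q\ge1$. Compute $t\ge1$ with $d(qt)<t$. Put $k=qt$ and $M=8tN^3$. Every vertex $v$ gets variables $x_{v,1},\dots,x_{v,t}$. The rows are:

- $x_{u,1}+x_{v,1}=1$ for every edge $uv$;
- $N-\deg(v)$ copies of $x_{v,1}=1$ for every vertex $v$;
- $M(x_{v,i}-x_{v,i+1})=0$ for every vertex $v$ and every $i<t$.

Call the rows of the first two kinds *main rows*. There are $m_0\le N^2$ of them, and every vertex appears in exactly $N$. Given an independent set of size $q$, set all its variables to 1 and the others to 0. This vector is $k$-sparse and has $F=m_0-qN$.

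Conversely, let $x$ be $(k+d(k))$-sparse with $F(x)\le m_0-qN$. Call a vertex *full* if all its $t$ variables are nonzero. At most $q$ vertices are full, since $k+d(k)<(q+1)t$.

From $F(x)\le N^2$ we get $|x_{v,i}-x_{v,i+1}|\le N/M$ for all $v,i$. Thus $|x_{v,1}|\le tN/M=1/(8N^2)$ for every vertex that is not full. A main row without a full vertex therefore contributes at least $1-1/(2N^2)$ to $F(x)$.

If the full vertices do not form an independent set of size $q$, they appear in at most $qN-1$ main rows. Then $F(x)\ge m_0-qN+1/2$, a contradiction. So the value of the returned vector decides the instance. $\diamond$

For $d=0$ the gap in this proof is at least $1/2$, and the values are at most $N^2$. Hence, unless FPT = W[1], the dependence on $1/\varepsilon$ in Theorem 8 cannot be made polynomial with a degree independent of $k$.

The next bound is unconditional. It shows that $r$ and $1/\varepsilon$ must be multiplied in the base of Theorem 11.

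**Theorem 13** *Let $k\ge1$, $0<\varepsilon\le1$ and $\rho=r/\varepsilon\ge3$. There is a least-squares instance with $r$-sparse 0-1 rows, of size polynomial in $k$ and $\rho$, with the following property. Suppose that a randomized algorithm finds a $(1+\varepsilon)$-approximate solution with support in $\mathcal F$, with probability at least $1/2$, for every hereditary family $\mathcal F$ of sets of size at most $k$. Then in the worst case it makes at least*
$$\frac12\Big(\frac{\rho}{e\ln\rho}\Big)^k-1$$
*membership queries.*

**Proof.** Put $j=\lfloor k/\ln\rho\rfloor<k$, $h=k-j$ and $m=k-1+\lceil(j+1)/\varepsilon\rceil$. Take $m$ rows with pairwise disjoint supports of $r$ ones each, and let $b$ be the all-ones vector.

Choose $k$ distinct rows uniformly at random, and one random column in each. Let $S$ be the set of these columns. Let $\mathcal F$ consist of the subsets of $S$ and all sets of size less than $h$. The optimal value is $m-k$.

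A vector with fewer than $h$ nonzeros has loss at least $m-k+j+1>(1+\varepsilon)(m-k)$. So the algorithm must output a subset of $S$ of size at least $h$. Since $m\ge(j+1)/\varepsilon$, a fixed set of at least $h$ columns lies in $S$ with probability at most
$$\Big(\frac k{mr}\Big)^h\le\Big(\frac{\ln\rho}\rho\Big)^{k-j}\le\Big(\frac{e\ln\rho}\rho\Big)^k .$$

Fix the random bits of an algorithm that makes at most $Q$ queries. Follow the run in which exactly the queried sets of size less than $h$ are declared members. Its queries and its output give at most $Q+1$ fixed sets of size at least $h$. The algorithm can succeed only if one of them lies in $S$. Hence $(Q+1)(e\ln\rho/\rho)^k\ge1/2$. $\diamond$

Two simple examples explain the remaining restrictions. Given a graph, impose the hard constraints $0\le x_v\le1$ for all vertices and $x_u+x_v\le1$ for all edges.

First, add the single dense constraint $\sum_vx_v\ge k$. The $k$-sparse feasible vectors are then the indicator vectors of independent sets of size $k$. So one dense row makes the task in Theorem 11 W[1]-hard.

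Second, use instead the loss $L(x)=\sum_v|1-x_v|$. An independent set of size $k$ gives $L(0)-L(x)=k$. Conversely, suppose that a feasible $(1+\delta)k$-sparse $x$ has $L(0)-L(x)\ge(1-\varepsilon)k$. Then at least $(1-2\varepsilon-\delta)k$ of its entries exceed $1/2$, and their vertices are independent. Approximating a size-$k$ independent set within any constant factor is W[1]-hard [19]. Hence, unless FPT = W[1], neither Theorem 7 with $\delta<1$ nor the second guarantee of Theorem 8 with $\varepsilon<1/2$ extends to all convex losses with side constraints.

## 6 Conclusions

Sparse rows alone make sparse least squares approximable in FPT time, and the number of nonzeros needed to match the optimum is now determined. Any fixed fraction of extra nonzeros suffices, whereas a computable sublinear number does not, unless FPT = W[1].

Several questions remain. We do not know whether Theorem 7 can be achieved in $O^*(r^{O(k)})$ time, or whether Theorem 11 can be derandomized at the same cost. For least squares, a bounded number of dense rows may still be manageable, and this would cover the constraint that the amounts in a mixture sum to 1. Finally, our branching numbers come from worst-case estimates. Experiments would have to show how large the blocks and their heavy sets are in protein data.

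## References

[1] B. Aronov, S. Har-Peled, On approximating the depth and related problems, SIAM J. Comput. 38 (2008) 899–921.

[2] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).

[3] L. Cai, S.M. Chan, S.O. Chan, Random separation: a new method for solving fixed-cardinality optimization problems, in: IWPEC 2006, LNCS, vol. 4169, pp. 239–250.

[4] J. Cardinal, A. Ooms, Sparse regression via range counting, arXiv:1908.00351.

[5] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

[6] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discr. Comput. Geom. 4 (1989) 387–421.

[7] P. Damaschke, Sparse solutions of sparse linear systems: fixed-parameter tractability and an application of complex group testing, Theor. Comput. Sci. 511 (2013) 137–146.

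[8] A. Das, D. Kempe, Algorithms for subset selection in linear regression, in: STOC 2008, pp. 45–54.

[9] A. Del Pia, S.S. Dey, R. Weismantel, Subset selection in sparse matrices, arXiv:1810.02757.

[10] R.G. Downey, M.R. Fellows, Fixed-parameter tractability and completeness II: on completeness for W[1], Theor. Comput. Sci. 141 (1995) 109–131.

[11] P. Drineas, M.W. Mahoney, S. Muthukrishnan, Sampling algorithms for $\ell_2$ regression and applications, in: SODA 2006, pp. 1127–1136.

[12] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, in: COLT 2015, arXiv:1412.4832.

[13] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discr. Comput. Geom. 25 (2001) 569–590.

[14] J. Guo, R. Niedermeier, S. Wernicke, Parameterized complexity of vertex cover variants, Theory Comput. Syst. 41 (2007) 501–520.

[15] S. Har-Peled, P. Indyk, S. Mahabadi, Approximate sparse linear regression, arXiv:1609.08739.

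[16] P. Jain, L. Kanesh, F. Panolan, S. Saha, A. Sahu, S. Saurabh, A. Upasana, Parameterized approximation scheme for biclique-free max $k$-weight SAT and max coverage, in: SODA 2023.

[17] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

[18] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi, After ETH: foundations of subexponential parameterized algorithms, arXiv:2612.03668.

[19] B. Lin, Constant approximating $k$-clique is W[1]-hard, in: STOC 2021.

[20] H. Lin, V. Mirrokni, D.P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[21] D. Marx, Parameterized complexity and approximation algorithms, Comput. J. 51 (2008) 60–78.

[22] B.K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995) 227–234.

[23] E. Price, S. Silwal, S. Zhou, Hardness and algorithms for robust and sparse optimization, arXiv:2206.14354.

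[24] G. Raskutti, M.J. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, IEEE Trans. Info. Theory 57 (2011) 6976–6994.

[25] P. Skowron, P. Faliszewski, Approximating the MaxCover problem with bounded frequencies in FPT time, arXiv:1309.4405.
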